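# How Well Can the Adversarial Counterfactual Risk Be Computed? A Square-Root Barrier for Metric Wasserstein Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Ruan, Korpeoglu, Kumar and Achan (NeurIPS 2020) train a recommender against a worst-case exposure mechanism that is restrained by a Wasserstein penalty. In practice they replace this penalty by heuristic regularizers. We determine, up to logarithms, how accurately their objective can be computed in polynomial time.

We consider a finite sample with nonnegative losses and given reference propensities. The adversary may choose any propensities in $[\mu,1]$ with the same total. For every metric transport cost, we approximate the penalized risk within a factor $10/\sqrt\mu$. Unless P = NP, every polynomial-time algorithm loses a factor $\Omega(\mu^{-1/2}/\log(1/\mu))$, even with one-hot features and Euclidean cost. With a Wasserstein constraint in place of the penalty, the factor drops to 84 for every metric. For a convex but asymmetric cost, both forms are hard to approximate within $\Omega(\mu^{-1}/\log^2(1/\mu))$, while ignoring exposure altogether achieves $1/\mu$.

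## 1 Introduction

Users can only respond to the items they are shown. Inverse propensity weighting corrects for this selection when the exposure mechanism is known, which is seldom the case. Xu et al. [12] therefore let an adversary choose the propensities. Their objective, equation (6) of [12], is the propensity-weighted loss minus a multiple of the Wasserstein distance between the adversarial and the underlying exposure mechanisms. Their generalization bound, Theorem 1 of [12], concerns the corresponding worst case over a Wasserstein ball. Both assume that propensities are at least an overlap constant $\mu$.

Neither quantity is computed in [12]. The authors name two obstacles: the underlying mechanism is unknown, and Wasserstein distances between complex models are expensive. They substitute simpler regularizers, with no guarantee relating the result to the original objective.

We ask how much a better method could achieve once both obstacles are removed. The reference mechanism is given, and the sample space is finite, so each Wasserstein distance is a linear program. A third obstacle remains. The weight $1/q$ is convex in the propensity $q$, so the adversary gains most by removing nearly all exposure from selected user–item pairs. These pairs compete for places to put the removed exposure, which makes their selection a packing problem.

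The table gives the best polynomial-time approximation factors. The lower bounds assume P ≠ NP.

| Transport cost | Form | Lower bound | Upper bound |
|---|---|---|---|
| metric | penalty | $\Omega(\mu^{-1/2}/\log(1/\mu))$ | $10\mu^{-1/2}$ |
| metric | ball | a constant above 1 | $84$ |
| convex, possibly asymmetric | either | $\Omega(\mu^{-1}/\log^2(1/\mu))$ | $\mu^{-1}$ |

Our contributions, all in the finite-sample model of Section 2, are the following.

- We show that the exponent $1/2$ is optimal for the penalized objective with metric costs. The lower bound uses only one-hot features and zero–one losses. The upper bound comes from a new algorithm for packing transport plans.
- We show that for small $\mu$ the penalized form is much harder than the constrained form, although the penalty was introduced to simplify optimization.
- We extend the bounds that grow with $1/\mu$ from evaluation to model selection. The lower bounds already hold for a choice between two recommenders.

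## 2 Preliminaries

The data are $N$ distinct points $\mathbf h_i=(\mathbf x_i,\mathbf z_i,y_i)$, each consisting of user features, item features and feedback. A model $f$ has losses $\ell_i=\delta(y_i,f(\mathbf x_i,\mathbf z_i))\ge0$. We are also given reference propensities $q^0\in[\mu,1]^N$ and costs $c_{ij}=c(\mathbf h_i,\mathbf h_j)\ge0$ with $c_{ii}=0$. Inputs are rational, and Euclidean costs are specified through the features. For a vector $v$ and a set $S$, we write $v(S)=\sum_{i\in S}v_i$.

**The adversarial risk on a sample.** As in [12], an exposure mechanism is viewed as a measure on the data. Transport preserves mass, so the adversary ranges over
$$\mathcal Q=\Big\{q\in[\mu,1]^N:\ \sum_iq_i=\sum_iq^0_i\Big\}.$$
Let $W_c(q^0,q)$ be the minimum of $\sum_{ij}c_{ij}\gamma_{ij}$ over nonnegative matrices $\gamma$ with row sums $q^0$ and column sums $q$. For $\alpha,\rho>0$, the penalized and constrained risks are
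$$V_\alpha(f)=\max_{q\in\mathcal Q}\Big\{\sum_i\frac{\ell_i}{q_i}-\alpha W_c(q^0,q)\Big\},\qquad U_\rho(f)=\max_{q\in\mathcal Q:\,W_c(q^0,q)\le\rho}\ \sum_i\frac{\ell_i}{q_i}.$$
Normalizing the sums and the measures only rescales the risks and the parameters. An algorithm has *factor* $K$ if its output always lies between $1/K$ times the risk and the risk.

**The supervised baseline.** Let $L=\sum_i\ell_i$ be the unweighted loss. Since $q^0$ is feasible at no cost, both risks lie in $[L,L/\mu]$. Ignoring exposure therefore has factor $1/\mu$ for every cost.

**Where the difficulty enters.** In Claim 2 of [12], the transport term compares the inverse propensities. On a sample, this gives a linear program in the weights $1/q_i$ and the coupling. The hardness below comes from the subsequent relaxation, which compares the propensities themselves.

## 3 Method

Call $s_j=1-q_j^0$ the *slack* of point $j$. It is the additional exposure that $j$ can absorb. To lower a propensity to $1-m$, the adversary must gather $m$ units of slack at that point.

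Put $b=1-\mu$. A *plan* is a nonnegative $N\times N$ matrix $\pi$ whose $j$th column sum is at most $s_j$ and whose row sums $m_i$ are at most $b$. Its reward and cost are
$$\Phi(\pi)=\sum_i\phi_i(m_i),\quad\text{where }\phi_i(m)=\frac{\ell_im}{1-m},\qquad T(\pi)=\sum_{ij}c_{ij}\pi_{ij}.$$

**Claim 1.** *If $c$ is a metric, then*
$$V_\alpha=L+\max_\pi\{\Phi(\pi)-\alpha T(\pi)\},\qquad U_\rho=L+\max_{\pi:\,T(\pi)\le\rho}\Phi(\pi).$$
*Any plan can be converted in polynomial time into $q\in\mathcal Q$ with $\sum_i\ell_i/q_i\ge L+\Phi(\pi)$ and $W_c(q^0,q)\le T(\pi)$.*

The proof is in Appendix A.1. A row with sum $b$ can lose a constant fraction of its reward by giving up just $\mu$ units of slack. Conflicts between rows therefore cannot be resolved by scaling the rows down. Instead, we merge the slack claimed by a row into a *pool*, which later rows must use proportionally and at a price.

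**Algorithm 1: Pooling**

*Input:* a multiplier $\lambda>0$ and caps $b_i\in[0,b]$.

Put $d_{ij}=\lambda c_{ij}$ and $J=\{j:s_j>0\}$. Initially each $j\in J$ is its own pool and has price $p_j=0$.

1. For $i=1,\dots,N$:
   - Choose fractions $t_{ij}\in[0,1]$ for $j\in J$, constant on each pool and with $m=\sum_jt_{ij}s_j\le b_i$, to maximize
   $$\phi_i(m)-\sum_jt_{ij}s_j(d_{ij}+p_j).$$
   Take a maximizer that is fractional on at most one pool, and set $w_i=\phi_i(m)$.
   - Define the *body* $B_i=\{j:t_{ij}>1/2\}$ and the *tail* $E_i=\{j:0<t_{ij}\le1/2\}$. Merge the body into one pool.
   - For each nonempty $R\in\{B_i,E_i\}$, add $4w_i/s(R)$ to every price in $R$.
2. Discard row $k$ if $\sum_{i>k}t_{ij}>1/2$ for some $j\in B_k\cup E_k$.
3. Join two remaining rows if the tail of one meets the body of the other. Properly color this graph with three colors, and let $I$ be the color class maximizing $w(I)$.
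4. Return $\hat\pi_{ij}=t_{ij}s_j$ for $i\in I$ and $j\in J$, with all other entries zero.

**Claim 2.** *If $c$ is a metric, Algorithm 1 runs in polynomial time and returns a plan with row sums $\hat m_i\le b_i$ such that:*

*(i) every row pays for itself, that is, $\lambda\sum_jc_{ij}\hat\pi_{ij}\le\phi_i(\hat m_i)$;*

*(ii) $78\,\Phi(\hat\pi)\ge\Phi(\pi)-\lambda T(\pi)$ for every plan $\pi$ with row sums $m_i\le b_i$.*

The proof is in Appendix A.2. The claim compares the gross reward of the output with the net reward of the optimum. Under a constraint, gross reward is all we need. Under a penalty, we must also reserve a margin of profit, and the best margin is of order $\sqrt\mu$.

### 3.1 Theoretical property

**Theorem 1.** *For every metric cost, there are deterministic polynomial-time algorithms that approximate*

*(a) $V_\alpha(f)$ with factor $10/\sqrt\mu$, and*

*(b) $U_\rho(f)$ with factor $84$.*

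*Each also returns feasible propensities that attain its output value.*

Appendix A.3 contains the proof. Neither factor depends on the sample size, the feature dimension, $\alpha$ or $\rho$.

### 3.2 Lower bounds

Consider a loopless graph on $\{1,\dots,n\}$ with edge weights $\omega_{vv'}\ge 0$ and weighted degrees $\deg(v)\le1$. Let $\omega(S)$ be the total weight of edges inside $S$, and let $\iota$ be the independence number.

We turn the graph into feedback data with users $1,\dots,n$ and items $0,\dots,n$, all one-hot encoded. All labels equal $1$ unless stated otherwise.

| Point | (user, item) | Loss | Slack |
|---|---|---|---|
| vertex point | $(v,v)$ | $1$ | $0$ |
| edge point | $(v,v')$, $v<v'$ | $0$ | $b\,\omega_{vv'}$ |
| spare point | $(v,0)$ | $0$ | $b(1-\deg v)$ |

A table of scores realizes these losses under the zero–one or hinge loss. For a vertex set $S$, let $\partial S$ consist of the edge and spare points that share a user or an item with a vertex point of $S$. Adding their slacks gives
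$$s(\partial S)=b\,(|S|-\omega(S)).\tag{1}$$
The vertex point of $v$ is at Euclidean distance $\sqrt2$ from the points of $\partial\{v\}$, and at distance $2$ from all other points.

**Claim 3.** *Let $\mu\le1/2$, $0<\theta\le1/2$ and $\alpha=(1-\theta)/(\sqrt2\mu)$. With Euclidean cost, these data satisfy*
$$n+\frac b\mu\,\theta\iota\ \le\ V_\alpha\ \le\ n+\frac b\mu\max_S\Big\{\theta|S|-\frac{\omega(S)}6\Big\}.$$

The proof is in Appendix A.4. To see where the square root comes from, take a graph of maximum degree $\Delta$, with edge weights $1/\Delta$ and $\theta=1/(6\Delta)$. The two bounds then agree, and
$$V_\alpha=n+\frac{b\,\iota}{6\Delta\mu}.$$
Since $\iota\ge n/(\Delta+1)$, the second term dominates for $\Delta$ up to order $\mu^{-1/2}$. The independence number is hard to approximate within a factor of nearly $\Delta$. The following theorem makes this argument precise.

**Theorem 2.** *Assume P ≠ NP. There is an absolute constant $\eta>0$ such that, for every fixed rational $\mu\in(0,1/2]$, every polynomial-time algorithm has factor at least*

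*(a) $\eta\,\mu^{-1/2}/\log(1/\mu)$ for $V_\alpha$ with Euclidean cost;*

*(b) $1+\eta$ for $U_\rho$ with Euclidean cost;*

*(c) $\eta\,\mu^{-1}/\log^2(1/\mu)$ for each of $V_\alpha$ and $U_\rho$ with the cost*
$$c^\dagger(\mathbf h,\mathbf h')=\big(\|\mathbf x-\mathbf x'\|^2+\|\mathbf z-\mathbf z'\|^2-(y-y')\big)_+.$$
*All three bounds hold for one-hot features and losses in $\{0,1\}$.*

The proof is in Appendix A.5. The cost $c^\dagger$ is asymmetric. It is nonnegative, convex, continuous and zero on the diagonal, so it meets the conditions in equation (4) and Claim 2 of [12]. Under those conditions alone, the supervised baseline is optimal up to logarithms.

### 3.3 Minimax optimization over models

A learner needs only a good model, which might be easier to find than its risk. Say that a *selector* has factor $K$ if, given a list of models, it returns one whose risk is at most $K$ times the smallest risk on the list.

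**Corollary 1.** *For metric costs and explicitly listed models, there are polynomial-time selectors with the factors in Theorem 1. Unless P = NP, the lower bounds in Theorem 2(a) and (c) hold for polynomial-time selectors, even on lists of two models.*

The proof is in Appendix A.6.

## 4 Relation to other work

Worst-case expectations over Wasserstein balls are linear in the adversary's distribution and often have convex reformulations [10]. The marginal sensitivity model bounds each inverse weight separately and can also be solved efficiently [6, 9, 13]. The objective of [12] differs because it transports $q$ but is paid in $1/q$. We know of no earlier hardness result for it, and of no guarantee better than $1/\mu$. Kalavasis et al. [8] prove hardness for a different task, the optimal coarsening of a propensity-weighted estimator.

The closest combinatorial problem is transportation with market choice, in which each demand is served fully or rejected. It is NP-hard [5]. Aardal and Le Bodic [1] give constant-factor algorithms in the metric case for minimizing transport cost plus *lost* revenue. Such guarantees do not bound the *collected* reward, which may be a small part of the total. Claim 2 supplies that bound.

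Our price updates and the split at one half are inspired by the local-ratio method [3]. Guarantees that depend on a profit margin appear in [7]. Representing edges as shared resources is the standard set-packing view of independent sets. Our hard graphs come from Austrin, Khot and Safra [2] and Bhangale and Khot [4]. The reduction to two models uses Selman's argument for selective sets [11].

## 5 Conclusion

Assuming P ≠ NP, the best polynomial-time factor for the penalized adversarial risk with metric costs is $\mu^{-1/2}$, up to one logarithm. No efficiently computable surrogate can track this objective more closely on all data sets. The constrained risk admits a constant factor, which is a reason to keep the Wasserstein term as a constraint when overlap is weak.

**Scope and limitation.** The logarithmic gaps remain open, as do sharp bounds for symmetric costs that are not metrics. The lower bounds are worst-case statements in growing feature dimension, and they do not cover adversaries restricted to a small model class. The algorithms need reference propensities as input, and they do not optimize over a parametric family of recommenders. We have not optimized the constants or run experiments.

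## Broader Impact

This work is theoretical. It shows that an efficiently trained adversary can substantially understate the worst-case risk, so its value alone should not be treated as a certificate of robustness.

# Appendix

## A.1 Proof for Claim 1

By Kantorovich–Rubinstein duality, a metric transport cost depends only on the difference of the two measures. Hence
$$W_c(q^0,q)=W_c(\mathbf 1-q,s).$$
For $q\in\mathcal Q$, an optimal coupling on the right is a plan with $m_i=1-q_i$. It satisfies $T(\pi)=W_c(q^0,q)$ and $L+\Phi(\pi)=\sum_i\ell_i/q_i$.

Conversely, fix a plan $\pi$. Among the plans with no smaller row sums and no larger cost, choose $\pi'$ with maximal trace. This is a linear program.

Suppose that column $j$ of $\pi'$ has sum below $s_j$. If row $j$ has sum below $b$, we can increase $\pi'_{jj}$. Otherwise its sum is $b\ge s_j>\pi'_{jj}$, so we can shift some mass from an off-diagonal entry of row $j$ to $\pi'_{jj}$. Both changes increase the trace without increasing the cost, a contradiction.

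Thus $\pi'$ has column sums exactly $s$. With $m'$ its row sums, $q=\mathbf 1-m'$ lies in $\mathcal Q$ and satisfies both stated inequalities. ∎

## A.2 Proof for Claim 2

Let $p^i$ be the prices before step $i$. For nonempty $P\subseteq J$, write $\langle g\rangle_P=\sum_{j\in P}s_jg_j/s(P)$.

**Implementation.** For a prescribed mass $m$, the cheapest choice fills the pools in increasing order of $\langle d_{i\cdot}+p^i\rangle_P$. This choice is fractional on at most one pool. Its cost is piecewise linear in $m$, and $\phi_i$ is convex. It therefore suffices to compare the breakpoints and the ends of the feasible interval.

Every selected mass is a cap or a sum of slacks, and every price is a sum of at most $N$ increments. All numbers thus have polynomial size.

Define
$$T_i=\sum_jt_{ij}s_jd_{ij},\qquad A_i=\sum_jt_{ij}s_jp^i_j,\qquad Z=\sum_iw_i.$$
The zero choice is always available, so
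$$T_i+A_i\le w_i.\tag{A.1}$$
This proves (i).

**The output has reward at least $Z/6$.** Suppose row $k$ is discarded because of a point in $R\in\{B_k,E_k\}$. After step $k$, the set $R$ is a pool, and pools never split. Hence $\sum_{i>k}t_{ij}>1/2$ for every $j\in R$. The increment that row $k$ placed on $R$ contributes
$$\sum_{i>k}\sum_{j\in R}t_{ij}s_j\frac{4w_k}{s(R)}\ge2w_k$$
to $\sum_iA_i$. Since $\sum_iA_i\le Z$, the discarded rows have total reward at most $Z/2$.

The bodies of the remaining rows are disjoint, since an intersection would cause the earlier row to be discarded. For the same reason, a nonempty remaining body is never merged again, so it is a pool of the final partition.

Each nonempty tail lies inside one final pool and therefore meets at most one remaining body. It follows that every subgraph of the graph in step 3 has no more edges than vertices. Every nonempty subgraph thus has a vertex of degree at most two. Removing such vertices one at a time and coloring in reverse order gives a proper three-coloring. Consequently,
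$$\Phi(\hat\pi)=w(I)\ge Z/6.\tag{A.2}$$

**The output is a plan.** Fix $j\in J$. If $j$ belongs to the body of a row in $I$, no other row of $I$ uses $j$. Otherwise, rows of $I$ use $j$ only in their tails. The first such row uses a fraction at most $1/2$. As that row was not discarded, all later rows together use at most $1/2$. In both cases the column sum is at most $s_j$.

**Comparison with an arbitrary plan.** Let $\pi$ respect the caps, and let $P_i(j)$ be the pool containing $j$ before step $i$. At that step, the algorithm could have used the fraction $\sum_{j\in P}\pi_{ij}/s(P)$ of each pool $P$. This choice has mass $m_i$, so optimality gives
$$\phi_i(m_i)-\sum_{j\in J}\pi_{ij}\langle d_{i\cdot}+p^i\rangle_{P_i(j)}\le w_i.\tag{A.3}$$
For $j\in J$, define
$$\xi_j=\sum_{k:\,j\in B_k}\Big(d_{kj}+\langle d_{k\cdot}+p^k\rangle_{B_k}+\frac{4w_k}{s(B_k)}\Big)+\sum_{k:\,j\in E_k}\frac{4w_k}{s(E_k)}.$$
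We claim that
$$\langle d_{i\cdot}+p^i\rangle_{P_i(j)}\le d_{ij}+\xi_j.\tag{A.4}$$

If $j$ belongs to no body before step $i$, its pool is $\{j\}$. Its price then consists of tail increments, and (A.4) follows.

Otherwise $P_i(j)=B_k$ for the last $k<i$ with $j\in B_k$. The triangle inequality gives
$$\langle d_{i\cdot}\rangle_{B_k}\le d_{ij}+d_{kj}+\langle d_{k\cdot}\rangle_{B_k}.$$
The average price of this pool is $\langle p^k\rangle_{B_k}+4w_k/s(B_k)$, plus the tail increments applied to the whole pool between steps $k$ and $i$. Apart from $d_{ij}$, all these terms occur in $\xi_j$. This proves (A.4).

Since $t_{kj}>1/2$ on $B_k$, inequality (A.1) yields
$$\sum_js_j\xi_j\le\sum_k\Big(\sum_{j\in B_k}s_j(2d_{kj}+p_j^k)+8w_k\Big)\le\sum_k(4T_k+2A_k+8w_k)\le12Z.$$
Now sum (A.3) over $i$, and use (A.4) together with $\sum_i\pi_{ij}\le s_j$. This gives $\Phi(\pi)-\lambda T(\pi)\le13Z$. Combining with (A.2) proves (ii). ∎

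## A.3 Proof for Theorem 1

By Claim 1, it suffices to construct plans.

**(a)** If $\mu\ge1/100$, the zero plan has factor $1/\mu\le10/\sqrt\mu$. Otherwise choose a rational $\theta\in[8\sqrt\mu,9\sqrt\mu]$, so that $\theta<1$. Run Algorithm 1 with losses $(1-\theta)\ell_i$, multiplier $\alpha$ and caps $b$. Below, $\Phi$ refers to the original losses.

By Claim 2(i),
$$D:=\Phi(\hat\pi)-\alpha T(\hat\pi)\ge\theta\,\Phi(\hat\pi).$$
An optimal plan $\pi^*$ has $\Phi(\pi^*)\le L/\mu$. Hence Claim 2(ii) gives
$$78\,\Phi(\hat\pi)\ge(1-\theta)\Phi(\pi^*)-\alpha T(\pi^*)\ge V_\alpha-L-\theta L/\mu.$$
Therefore
$$V_\alpha\le\Big(1+\frac\theta\mu\Big)L+\frac{78}\theta D\le\frac{10}{\sqrt\mu}(L+D).$$

**(b)** Put $H=U_\rho-L$. Let $b_i$ be the largest row sum of a plan that uses only row $i$ and costs at most $\rho$. Every plan of cost at most $\rho$ respects these caps. Thus $H_1=\max_i\phi_i(b_i)$ satisfies $H_1\le H\le NH_1$. Our first candidate is a one-row plan with reward $H_1$, which is optimal if $H_1=0$.

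If $H_1>0$, run Algorithm 1 with these caps and $\lambda=g/\rho$, for each $g=2^kH_1$ with integer $0\le k\le\log_2N$. From each output, keep the longest initial segment of rows whose total reward is at most $g$. By Claim 2(i), this segment costs at most $\rho$. Return the candidate with the largest reward.

If $H_1\ge H/64$, the first candidate suffices. Otherwise one of the trials has $H/32<g\le H/16$. If that trial keeps all rows, Claim 2(ii) gives reward at least $(H-g)/78\ge H/84$. If it does not, the kept reward exceeds $g-H_1>H/64$. In every case, $L$ plus the returned reward is at least $U_\rho/84$. ∎

## A.4 Proof for Claim 3

Let $I$ be an independent set. For each $v\in I$, move $s_j$ units of exposure from its vertex point to each $j\in\partial\{v\}$. No slack is used twice, and (1) shows that $q_v=\mu$ afterwards. Hence
$$\sum_i\ell_i/q_i=n+b|I|/\mu,\qquad W_c(q^0,q)\le\sqrt2\,b|I|.\tag{A.5}$$
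This proves the lower bound.

For the upper bound we use Claim 1. Put $\kappa=(1-\theta)/\mu\ge1$ and $\phi(m)=m/(1-m)$. Row $v$ pays $\kappa$ per unit drawn from $\partial\{v\}$, and $\sqrt2\kappa\ge\kappa+\kappa/3$ per unit drawn from elsewhere.

Only vertex rows earn a reward. Moreover, $\phi(m)\le\kappa m$ whenever $m\le m_0:=1-1/\kappa$. We may therefore delete all rows except those of $S=\{v:m_v>m_0\}$.

By (1), the amount that these rows draw at the higher rate is at least
$$\sum_{v\in S}m_v-s(\partial S)=b\,\omega(S)-\sum_{v\in S}(b-m_v).$$
Writing $\psi(m)=\phi(m)-\kappa m+\kappa(b-m)/3$, we obtain
$$\Phi(\pi)-\alpha T(\pi)\le\sum_{v\in S}\psi(m_v)-\frac{\kappa b}3\,\omega(S).$$
The function $\psi$ is convex, with $\psi(m_0)=\theta/3$ and $\psi(b)=b\theta/\mu\ge\theta$. Thus $\psi\le b\theta/\mu$ on $[m_0,b]$. The bound follows because $\kappa\ge1/(2\mu)$. ∎

## A.5 Proof for Theorem 2

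Let $X,Y$ be jointly Gaussian standard variables with correlation $-r$. Define $\Gamma_{-r}(t)=\Pr(X\le z,Y\le z)$, where $\Pr(X\le z)=t$. We use the following published result. It is the weighted-graph reduction of [2], before sparsification, applied to the NP-hard games of [4].

**Fact [2, 4].** *Fix a rational $\beta\in(0,1/2)$ and $\varepsilon>0$, and put $r=\beta/(1-\beta)$. Let $\nu$ be a symmetric probability distribution on $\Omega\times\Omega$, for a finite set $\Omega$, and let $\nu_1$ be its marginal. Given $\nu$, it is NP-hard to distinguish the following cases.*

- *Yes: some $I\subseteq\Omega$ has $\nu(I\times I)=0$ and $\nu_1(I)\ge\beta/2-\varepsilon$.*
- *No: every $R\subseteq\Omega$ has $\nu(R\times R)\ge\Gamma_{-r}(\nu_1(R))-\varepsilon$.*

We first convert this to the graphs used in Section 3.2.

**Lemma A.1.** *Fix a rational $\tau\in(0,1/2]$ and put $a=1/(32\lceil\log_2(2/\tau)\rceil)$. Take a Boolean formula and any integer $M$ exceeding a fixed polynomial in its size. In time polynomial in $M$, one can construct a loopless graph with $n\le2M$ vertices and weighted degrees at most $1$ such that:*

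- *if the formula is satisfiable, then $\iota\ge aM$;*
- *otherwise, $\omega(S)\ge(|S|-2\tau M)_+^2/(4M)$ for every $S$.*

*Proof.* Apply the Fact with $r=4a\le1/16$ and $\varepsilon=\min\{\tau^2/2,a/2\}$. Then $\beta=r/(1+r)$ satisfies $\beta/2-\varepsilon\ge a$.

The density of $(X,Y)$ relative to two independent standard Gaussians is
$$(1-r^2)^{-1/2}\exp\Big(-\frac{r^2(x^2+y^2)+2rxy}{2(1-r^2)}\Big)\ge e^{-r(x^2+y^2)}.$$
Also $\mathbb E[e^{X^2/4}\mid X\le z]\le\sqrt2/t$. For $t\ge\tau$, Jensen's inequality for $u\mapsto u^{-4r}$ gives
$$\Gamma_{-r}(t)\ge t^2\,\big(\mathbb E[e^{-rX^2}\mid X\le z]\big)^2\ge t^2(t/\sqrt2)^{8r}\ge t^2/2.$$
In the No case, every $R$ therefore satisfies
$$\nu(R\times R)\ge\tfrac12(\nu_1(R)-\tau)_+^2.\tag{A.6}$$

Let $M\ge|\Omega|/\tau$. Delete the vertices that have a loop or zero marginal. Replace each remaining $v$ by $n_v=\lceil M\nu_1(v)\rceil$ copies. For $v\ne v'$ with $\nu(v,v')>0$, join each copy of $v$ to each copy of $v'$ with weight $M\nu(v,v')/(n_vn_{v'})$. The degrees are at most $1$, and $n\le M+|\Omega|\le2M$. In the Yes case, the copies of $I$ form an independent set of size at least $aM$.

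In the No case, fix a set $S$ of copies. Form a random set $R$ by including each remaining $v$ independently, with probability equal to the fraction of its copies that lie in $S$. Then
$$\omega(S)=\tfrac M2\,\mathbb E\,\nu(R\times R),\qquad\mathbb E\,\nu_1(R)\ge\frac{|S|-|\Omega|}M\ge\frac{|S|}M-\tau.$$
Now apply (A.6) and Jensen's inequality. ∎

Build the data of Section 3.2 from this graph. For every real $\sigma$ we have $\theta\sigma-\sigma^2/(24M)\le6\theta^2M$. So if the formula is unsatisfiable and $\tau\le\theta$, Claim 3 gives
$$V_\alpha\le n+\frac b\mu(2\theta\tau+6\theta^2)M\le n+\frac{8b\,\theta^2M}\mu.\tag{A.7}$$

**(a)** Take $\tau=\mu/4$. Choose a rational $\alpha$ for which $\theta=1-\sqrt2\mu\alpha$ lies in $[\sqrt\mu/4,\sqrt\mu/2]$.

If the formula is unsatisfiable, (A.7) gives $V_\alpha\le4M$. If it is satisfiable, Claim 3 gives $V_\alpha\ge aM/(8\sqrt\mu)$. An algorithm with factor below $a/(32\sqrt\mu)$ would therefore decide satisfiability. This proves (a), because $a$ is of order $1/\log(1/\mu)$.

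**(b)** Take $\tau=\theta=2^{-15}$, so that $a=2^{-9}$. Choose $M$ so that $k=aM$ is an integer, and choose a rational $\rho$ with
$$\sqrt2\,bk\le\rho\le(1+\theta/4)\sqrt2\,bk.$$
In the satisfiable case, (A.5) gives $U_\rho\ge n+bk/\mu$. In the unsatisfiable case, take $\alpha$ as in Claim 3. Then (A.7) gives
$$U_\rho\le V_\alpha+\alpha\rho\le n+\frac{bk}\mu\Big(\frac\theta8+(1-\theta)\Big(1+\frac\theta4\Big)\Big)\le n+\Big(1-\frac\theta2\Big)\frac{bk}\mu.$$
Since $n\le2M$ and $bk/\mu\ge aM$, the ratio of the two thresholds is at least $1+\theta a/6$. This is an absolute constant above $1$.

**(c)** Keep label $1$ on the vertex points, and give all other points label $-1$. Under $c^\dagger$, moving exposure from the vertex point of $v$ into $\partial\{v\}$ is free. Every other move between distinct points costs at least $2$ per unit. Take
$$\tau=\mu,\qquad\rho=2\mu^2M,\qquad\alpha=\mu^{-3}.$$
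In the satisfiable case, the transport in (A.5) is free, so both risks are at least $aM/\mu$.

In the unsatisfiable case, consider $q\in\mathcal Q$ with $W_{c^\dagger}(q^0,q)\le\rho$. For any vertex set $S$, no free move leaves $S\cup\partial S$. Hence at most $\mu^2M$ units of exposure leave this set. The points of $\partial S$ can gain at most $s(\partial S)$, so (1) gives
$$q(S)\ge|S|-s(\partial S)-\mu^2M\ge b\,\omega(S)-\mu^2M.$$
For $t\in[\mu,1]$, apply this to $S_t=\{v:q_v\le t\}$, and write $|S_t|=\sigma M$. Using $b\ge1/2$, $\mu\le t$ and Lemma A.1, we get
$$t\sigma\ge(\sigma-2t)_+^2/8-t^2.$$
This implies $\sigma\le13t$. Therefore
$$\sum_v\frac1{q_v}=n+\int_\mu^1\frac{|S_t|}{t^2}\,dt\le\big(2+13\log(1/\mu)\big)M,$$
which bounds $U_\rho$.

Any $q$ outside the ball pays a penalty above $\alpha\rho=2M/\mu\ge n/\mu$, so its penalized objective is negative. Hence $V_\alpha\le U_\rho$. For both risks, the ratio of the two thresholds is
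$$\frac{a}{\mu\,(2+13\log(1/\mu))},$$
which proves (c). ∎

## A.6 Proof for Corollary 1

For the upper bounds, approximate the risk of each model with factor $K$, and return the model $\hat f$ with the smallest estimate $\hat V$. For every $f$ on the list,
$$V_\alpha(\hat f)\le K\hat V(\hat f)\le K\hat V(f)\le KV_\alpha(f).$$
The same argument applies to $U_\rho$.

For the lower bounds, take two formulas and construct their graphs with a common $M$. Build the data set of the disjoint union. For $e\in\{0,1\}$, let $f_e$ have loss $1$ on the vertex points of graph $e$ and loss $0$ elsewhere.

In parts (a) and (c), the parameters and thresholds depend only on $\mu$ and $M$. The bounds proved there hold for each $f_e$, because the points of the other graph earn no reward and lie outside $\partial S$ for every vertex set $S$ of graph $e$.

Suppose a selector has factor below the ratio of the two thresholds. Whenever exactly one formula is satisfiable, it must return the model of the unsatisfiable formula.

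Now take an arbitrary formula, and apply the selector to the two restrictions obtained by fixing its first variable. Keep the restriction whose model was *not* returned. It is satisfiable if and only if the original formula is. Repeating this for every variable and evaluating the final assignment decides satisfiability in polynomial time. ∎
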